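\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tb}[1]{\textbf{#1}}

\title{Extrapolation and a Critical Dimension for Log-Damped\\
Stochastic Approximation and Reinforcement Learning\\ with Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a log-damped learning rate of order $1/(t\ln^\omega t)$, $0<\omega<1$, contractive stochastic approximation can converge more slowly than every power of $t$. We ask when the fixed point can nevertheless be recovered from the iterates at a polynomial rate. For analytic mean operators on $\R^d$, this is possible if and only if $d\le 1/\omega$. Below this critical dimension, the optimal error is $t^{-1/2}\exp(\Theta(\ln^{\omega d}t))$. For piecewise affine operators, it is $t^{-1/2}\ln^{\omega d}t$ in every dimension. The upper bounds allow Markovian noise, and the lower bounds apply to every function of the observed path. In particular, a bounded number of checkpoints of $Q$-learning or off-policy temporal difference learning determine the limit to within $t^{-1/2}$ up to logarithmic factors, even when optimal actions are tied.
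\end{abstract}

\section{Introduction}
Stochastic approximation \citep{rm} looks for a fixed point $w_*\in\R^d$ of an operator $h$ through noisy evaluations $H(w,y)$. From a deterministic $w_0$, it runs
\begin{equation}\label{sa}\tag{SA}
w_{t+1}=w_t+\alpha_t\bigl(H(w_t,Y_{t+1})-w_t\bigr).
\end{equation}
In reinforcement learning (RL), $h$ is typically a contraction and $\{Y_t\}$ a Markov chain. \citet{qian} prove maximal concentration in this setting for the \emph{log-damped} learning rate $\alpha_t=C_\alpha/((t+3)\ln^\omega(t+3))$. Their error bound is $\exp(-\Theta(\ln^{1-\omega}t))$, and they give an example where $w_t$ is really this slow. The iterates in that example are monotone, so no convex combination of them does better.

This settles how far the iterates are from $w_*$. It does not settle how much they reveal about $w_*$, since a slowly moving point may still show accurately where it is heading. We therefore ask:
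\begin{center}
\emph{How accurately can $w_*$ be computed from the log-damped iterates $w_0,\dots,w_t$?}
\end{center}
Table~\ref{tbl} gives the answer. It depends on the regularity of $h$ and on the product $\omega d$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
\hline
 & $h$ & Estimator & Error\\\hline
\citet{qian} & Contraction & $w_t$ & $\exp(-\Theta(\ln^{1-\omega}t))$\\\hline
Theorems~\ref{thm pa}, \ref{thm lower} & Piecewise affine & Best & $\Theta(t^{-1/2}\ln^{\omega d}t)$\\\hline
Theorems~\ref{thm an}, \ref{thm lower} & Analytic, $\omega d<1$ & Best & $t^{-1/2}\exp(\Theta(\ln^{\omega d}t))$\\\hline
Theorems~\ref{thm an}, \ref{thm lower} & Analytic, $\omega d=1$ & Best & Between $t^{-1/2+c}$ and $t^{-c'}$\\\hline
Theorem~\ref{thm lower} & Analytic, $\omega d>1$ & Best & No polynomial rate\\\hline
Proposition~\ref{prop smooth} & $C^\infty$, $d=1$ & Best & No polynomial rate\\\hline
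\end{tabular}
\caption{\label{tbl}Worst-case errors under the log-damped learning rate. ``Best'' ranges over all functions of $w_0,\dots,w_t$, and $c,c'$ are positive constants.}
\end{table}

\tb{Contributions.} We show that \tb{(1)} $d=1/\omega$ is a critical dimension for analytic operators, with matching bounds below it, and \tb{(2)} piecewise affine operators have no critical dimension and cost exactly a factor of order $\ln^{\omega d}t$ over the rate $t^{-1/2}$. To our knowledge, these are the first polynomial rates obtained from the iterates under this schedule, and the first lower bounds for it that go beyond the last iterate.

\tb{Technical Innovation.} Near time $t$, the iterates follow one trajectory of the mean ODE to within $t^{-1/2}$, while that trajectory is still at distance $\exp(-\Theta(\ln^{1-\omega}t))$ from $w_*$. Taylor terms of $h$ up to degree $\Theta(\ln^\omega t)$ therefore stand above the noise. They produce $\Theta(\ln^{\omega d}t)$ decaying modes. Our estimator cancels all these modes by extrapolating a sparse skeleton of the iterates in a feature space of growing dimension. This multiplies the noise by a factor exponential in the number of modes, which reaches a power of $t$ exactly when $\omega d=1$. For the lower bound, we combine the same modes into a perturbation of $h$ that is tiny along the observed path but not at $w_*$. This perturbation depends on the path, so we replace the usual test between two fixed instances by a data-dependent shift of a posterior.

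\tb{Notations.} We write $|\cdot|$ for the Euclidean norm and its operator norm. For a multi-index $m\in\mathbb N^d$, let $|m|=\sum_i m_i$ and $z^m=\prod_i z_i^{m_i}$. In almost sure statements, constants in $O(\cdot)$ may depend on the instance and the sample path. The symbol $O_P$ denotes boundedness in probability. An \emph{estimator} is a sequence of measurable functions $\tilde w_t$ of $(w_0,\dots,w_t)$.

\section{Main Results}
We adopt the assumptions of \citet{qian}, without a lower bound on $C_\alpha$.

\begin{assumption}\label{a1}
The chain $\{Y_t\}$ has kernel $P$ and stationary law $d_{\mathcal Y}$, and $\sup_y\norm{P^j(y,\cdot)-d_{\mathcal Y}}_{\rm TV}$ decays geometrically in $j$.
\end{assumption}
\begin{assumption}\label{a2}
The map $h(w)\doteq\E_{y\sim d_{\mathcal Y}}H(w,y)$ is a $\kappa$-contraction in some norm $\norm{\cdot}$, where $\kappa\in(0,1)$.
\end{assumption}
\begin{assumption}\label{a3}
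The map $H(\cdot,y)$ is Lipschitz uniformly in $y$, and $H(0,\cdot)$ is bounded.
\end{assumption}
\begin{assumption}\label{a4}
We have $\alpha_t=\eta_t/(t+3)$, where $\eta_t\doteq C_\alpha/\ln^\omega(t+3)$, $C_\alpha>0$ and $\omega\in(0,1)$.
\end{assumption}

The elapsed ODE time is $\tau_t\doteq\sum_{k<t}\alpha_k\sim\frac{C_\alpha}{1-\omega}\ln^{1-\omega}t$. The \emph{checkpoint} at ODE time $s$ is $w[s]\doteq w_{k(s)}$, where $k(s)\doteq\min\{k:\tau_k\ge s\}$.

Both of our estimators use the regularized extrapolation of \citet{scieur16}. For $y_0,\dots,y_{N+1}\in\R^N$ and $\rho>0$, it is
\begin{equation}\label{rre}
\mathsf E_\rho(y_0,\dots,y_{N+1})\doteq\sum_{i=0}^N\hat c_iy_i,\qquad
\hat c\doteq\operatorname*{arg\,min}_{c_0+\dots+c_N=1}\Bigl|\sum_{i=0}^Nc_i(y_{i+1}-y_i)\Bigr|^2+\rho^2|c|^2 .
\end{equation}

For an integer $K\ge1$, let $\Psi(w)\doteq(w^m)_{1\le|m|\le K}$. Its dimension $N=\binom{K+d}{d}-1$ satisfies $K^d/d!\le N<(K+1)^d$. Apply $\mathsf E_\rho$ to
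\[
y_i=\Psi\bigl(w[\tau_t-(N+1-i)/K]\bigr),\qquad i=0,\dots,N+1,
\]
and let $\hat w_t$ consist of the $d$ coordinates of degree one.

\begin{theorem}[Analytic Operators]\label{thm an}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold and that $h$ is real analytic near $w_*$. There is a choice of $K$ and $\rho$, depending only on $t,d,\omega,C_\alpha,\kappa$, with the following property. If $\omega d<1$, then
\[
\norm{\hat w_t-w_*}\le t^{-1/2}\exp\bigl(O(\ln^{\omega d}t)\bigr)\quad\text{a.s.}
\]
If $\omega d\ge1$, then for some $c=c(d,\omega,C_\alpha,\kappa)>0$,
\[
\norm{\hat w_t-w_*}=O\bigl(\exp(-c\ln^{(1-\omega)d/(d-1)}t)\bigr)\quad\text{a.s.}
\]
In particular, the error is $O(t^{-c})$ when $\omega d=1$.
\end{theorem}
Section~\ref{sec an} contains the proof.

Call $h$ \emph{piecewise affine} if it is affine on each cell cut out by some finite family of hyperplanes. For an integer $J\ge1$, divide $[\tau_t-\eta_t,\tau_t]$ into $J$ equal windows. In each window, apply $\mathsf E_\rho$ with $N=d$ to $d+2$ equally spaced checkpoints, including both ends. Let $\check w_t$ be the coordinatewise median of the $J$ results.

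\begin{theorem}[Piecewise Affine Operators]\label{thm pa}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold and that $h$ is piecewise affine. There is a $J_0$ depending only on $h$, equal to $1$ if $h$ is affine near $w_*$, such that for any $J=J_t\ge J_0$ and $\rho=\eta_t\sqrt{\ln\ln t/t}$,
\[
\norm{\check w_t-w_*}=O\Bigl(J^{d+1}\,\ln^{\omega d}t\,\sqrt{\ln\ln t/t}\Bigr)\quad\text{a.s.}
\]
With $\rho=\eta_t/\sqrt t$, the error is $O_P(J^{d+1}t^{-1/2}\ln^{\omega d}t)$.
\end{theorem}
Section~\ref{sec pa} contains the proof. If $J_t$ grows arbitrarily slowly to infinity, this estimator needs no information about the instance.

\begin{theorem}[Lower Bounds]\label{thm lower}
Fix $d,\omega,C_\alpha,\kappa$ and $w_0$. There are two distributions over instances satisfying Assumptions~\ref{a1}--\ref{a4}, both with bounded i.i.d.\ additive noise, for which the following holds. Probabilities are over the instance and the noise.
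\begin{enumerate}
\item[(i)] Under the first, $h$ is real analytic on $\R^d$. For each $\varepsilon>0$ there is a $c>0$ such that every estimator has $\limsup_t\Pr(|\tilde w_t-w_*|\le r_t)\le\varepsilon$, where
\[
r_t=\begin{cases}t^{-1/2}\exp(c\ln^{\omega d}t)&\text{if }\omega d\le1,\\ t^{-c/\ln\ln t}&\text{if }\omega d>1.\end{cases}
\]
\item[(ii)] Under the second, $h$ is affine. Every estimator has $\Pr(|\tilde w_t-w_*|\le r_t)\to0$ whenever $r_t=o(t^{-1/2}\ln^{\omega d}t)$.
\end{enumerate}
\end{theorem}
Section~\ref{sec lower} contains the proof.

\begin{corollary}[Critical Dimension]\label{cor}
Fix $d,\omega,C_\alpha,\kappa$ and consider all instances with analytic $h$. Some estimator converges almost surely at a polynomial rate on each of them if and only if $d\le1/\omega$. The rate $t^{-1/2+o(1)}$ is attainable on each of them if and only if $d<1/\omega$.
\end{corollary}
\begin{proof}
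Theorem~\ref{thm an} gives sufficiency. An error that decays polynomially (when $\omega d>1$), or as $t^{-1/2+o(1)}$ (when $\omega d=1$), is eventually below $r_t$ for every $c>0$. By Theorem~\ref{thm lower}(i) and Fatou's lemma, this has probability zero.
\end{proof}

Analyticity cannot be weakened to smoothness, even in one dimension and without noise.

\begin{proposition}[Smoothness Is Not Enough]\label{prop smooth}
Suppose that Assumption~\ref{a4} holds. For every $\kappa\in(0,1)$ and every estimator, there is a noise-free scalar instance with a $C^\infty$ $\kappa$-contraction $h$ on which $\limsup_t t^r|\tilde w_t-w_*|=\infty$ for all $r>0$.
\end{proposition}
Section~\ref{pf smooth} contains the proof.

\tb{Scope and limitations.} All bounds are asymptotic in $t$ for fixed $d$. Their constants grow quickly with $d$, and we claim no practical gain at moderate $t$. We do not identify the optimal exponent at $\omega d=1$. For $\omega d>1$, Theorem~\ref{thm an} improves on the last iterate and Theorem~\ref{thm lower} excludes polynomial rates, but the two bounds do not match.

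\section{Reinforcement Learning Applications}
Take a finite Markov decision process with reward $r$ and discount $\gamma<1$. A behavior policy $\mu$ generates one trajectory $(S_t,A_t)$. At each step, $Q$-learning and off-policy temporal difference (TD) learning for a target policy $\pi$ change only the visited coordinate:
\begin{align*}
q_{t+1}(S_t,A_t)&=(1-\alpha_t)q_t(S_t,A_t)+\alpha_t\bigl(r(S_t,A_t)+\gamma\max\nolimits_aq_t(S_{t+1},a)\bigr),\\
v_{t+1}(S_t)&=(1-\alpha_t)v_t(S_t)+\alpha_t\tfrac{\pi(A_t|S_t)}{\mu(A_t|S_t)}\bigl(r(S_t,A_t)+\gamma v_t(S_{t+1})\bigr).
\end{align*}
Their limits are the optimal action value $q_*$ and the value $v_\pi$.

\begin{theorem}\label{thm rl}
Suppose that $\mu$ gives every action positive probability, that the state chain is irreducible and aperiodic, and that Assumption~\ref{a4} holds. Then Theorem~\ref{thm pa} applies to $\{q_t\}$ with $d=|\mathcal S||\mathcal A|$, and to $\{v_t\}$ with $d=|\mathcal S|$. One can take $J_0=1$ for TD, and also for $Q$-learning if optimal actions are unique.
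\end{theorem}
\begin{proof}
\citet[Section 3]{qian} verify Assumptions~\ref{a1}--\ref{a3} for both algorithms. The mean operator of TD is affine. That of $Q$-learning is affine on the cells of the hyperplanes $q(s,a)=q(s,a')$, and it is affine near $q_*$ if optimal actions are unique.
\end{proof}

The complete path of a tabular algorithm may reveal the sampled transitions, from which one could fit a model. Theorem~\ref{thm rl} uses much less: $J(d+1)+1$ value tables, a number that need not grow with $t$. Replacing $\max$ by log-sum-exp gives an analytic operator, which Theorem~\ref{thm an} covers. Theorem~\ref{thm lower} concerns general operators and makes no claim about these particular algorithms.

\section{Related Works}
\tb{Convergence Rates.} After \citet{qian}, \citet{liu} improved the almost sure rates for polynomial learning rates. For $\alpha_t=C/(t+1)$, they obtain every squared-error exponent below $\min\{1,2(1-\kappa)C\}$. \citet{agrawal} and \citet{chandak} prove maximal concentration bounds that extend or complement those of \citet{chen}. These results concern $w_t$ itself, which cannot have a polynomial rate in general under Assumption~\ref{a4}.

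\tb{Post-Processing.} Averaging \citep{pj} repairs learning rates that are larger than harmonic. \citet{frees} estimate the root by least squares after a Robbins--Monro experiment. Richardson extrapolation removes bias terms of known order \citep{bach,huo}. The map \eqref{rre} descends from \citet{anderson}. \citet{scieur17} analyze it for noisy iterates when the noise is small relative to the distance from the solution. They count nonlinear terms as a perturbation, which under Assumption~\ref{a4} leaves a sub-polynomial error. Lemma~\ref{lem rre} is a simple variant of their stability bounds. Lifting to monomials goes back to \citet{carleman} and is used in data-driven form by \citet{edmd}.

\tb{Tools.} Shadowing of an ODE trajectory by stochastic approximation is classical \citep{benaim}, as is the Poisson decomposition of Markovian noise \citep{bmp}. Lemma~\ref{lem modes} follows the avoidance-of-traps arguments of \citet{pemantle} and \citet{brandiere}. Lemma~\ref{lem switch} is a weak form of known bounds on the number of switches \citep{sussmann,shen}, for which we give a short proof. \citet{coman} relate polynomials that are small on exponential curves to Diophantine properties of the exponents, an idea also present in Lemma~\ref{lem build}. \citet{demanet} study noisy extrapolation of analytic functions of one variable from a fixed grid.

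\section{Proofs of Theorems~\ref{thm an}, \ref{thm pa} and \ref{thm lower}}\label{sec proofs}
The lemmas of this section are proved in the appendix. Let $g(w)\doteq h(w)-w$, and let $\Phi_s$ be the flow of $\dot x=g(x)$. Assumption~\ref{a2} gives $\norm{\Phi_s(w)-w_*}\le e^{-(1-\kappa)s}\norm{w-w_*}$. Integral comparison, together with $a^{1-\omega}-b^{1-\omega}\le a^{-\omega}(a-b)$ for $0<b\le a$, gives
\begin{equation}\label{clock}
\eta_t\ln\frac{t+3}{k+3}\le\tau_t-\tau_k\le\frac{\eta_t}{1-\omega}\ln\frac{t+3}{k+2},\qquad 0\le k\le t .
\end{equation}

\subsection{Shadowing and Extrapolation}
Define
\[
\xi_k\doteq H(w_k,Y_{k+1})-h(w_k),\qquad \nu_k\doteq\sum_{j\ge k}\alpha_j\xi_j,\qquad \epsilon_k\doteq\eta_k\sqrt{\ln\ln k/k}=o(k^{-1/2}).
\]

\begin{lemma}\label{lem shadow}
Almost surely, $\nu_k=O(\epsilon_k)$ and $w_k-w_*=O(e^{-(1-\kappa)\tau_k})$. Moreover, as $n=k(s)\to\infty$, the quantity $\sup_{u\ge0}\norm{w[s+u]-\Phi_u(w[s])}$ is $O(\epsilon_n)$ almost surely and is $O_P(\eta_n/\sqrt n)$.
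\end{lemma}

For a matrix $B$ without eigenvalue $1$, let $\Pi(B)\doteq\prod_z(1+|z|)/|1-z|$, where $z$ runs over its eigenvalues with multiplicity.

\begin{lemma}\label{lem rre}
Let $B\in\R^{N\times N}$ have no eigenvalue $1$, and let $a\ge1$. If $|y_i-y_*-B^iv|\le a\rho$ for $i=0,\dots,N+1$, then
\[
|\mathsf E_\rho(y_0,\dots,y_{N+1})-y_*|\le9a^2\sqrt{N+1}\,\bigl(1+|(I-B)^{-1}|\bigr)\,\Pi(B)\,\rho .
\]
\end{lemma}

\subsection{Analytic Operators (Proof of Theorem~\ref{thm an})}\label{sec an}
The lifted flow is nearly linear, with constants that we can control as $K$ grows.

\begin{lemma}\label{lem lift}
Let $h$ be analytic near $w_*$. There are a neighborhood $\mathcal U$ of $w_*$, a constant $C$, and a constant $C_0=C_0(d,\kappa)$ with the following property. For each $K$, some matrix $B$ satisfies $|(I-B)^{-1}|\le C^K$, $\Pi(B)\le e^{C_0K^d}$, and
\[
\bigl|\Psi(\Phi_{i/K}(w))-\Psi(w_*)-B^i(\Psi(w)-\Psi(w_*))\bigr|\le C^K|w-w_*|^{K}
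\qquad(w\in\mathcal U,\ i\ge0).
\]
\end{lemma}

Let $s=\tau_t-(N+1)/K$ and $n=k(s)$. The choices below ensure that $s\ge\tau_t/2$ for large $t$. Near $w_*$, the map $\Psi$ is $e^{O(K)}$-Lipschitz. By Lemmas~\ref{lem shadow} and~\ref{lem lift}, with $v=\Psi(w_n)-\Psi(w_*)$,
\begin{equation}\label{pert}
|y_i-\Psi(w_*)-B^iv|\le e^{O(K)}\bigl(n^{-1/2}+e^{-(1-\kappa)K\tau_t/2}\bigr).
\end{equation}
If the right side is at most $a\rho$ with $a\ge1$, Lemma~\ref{lem rre} gives
\begin{equation}\label{master}
\norm{\hat w_t-w_*}\le a^2\rho\,e^{C_0K^d+O(K)} .
\end{equation}

\tb{Case 1: $\omega d<1$.} Take $K=\lceil\ln t/((1-\kappa)\tau_t)\rceil=\Theta(\ln^\omega t)$ and $\rho=t^{-1/2}$. Then $\tau_t-s=O(K^{d-1})=o(\tau_t)$. By \eqref{clock}, $\ln(t/n)=O(K^{d-1}/\eta_t)=O(\ln^{\omega d}t)$. Also, $e^{-(1-\kappa)K\tau_t/2}\le\rho$. Hence we can take $a=\exp(O(\ln^{\omega d}t))$, and \eqref{master} is the claimed bound.

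\tb{Case 2: $\omega d\ge1$.} Here $d\ge2$. Take $K=\lceil(b\tau_t)^{1/(d-1)}\rceil$ and $\rho=e^{-(1-\kappa)K\tau_t/2}$ with a small $b\in(0,1/2)$. Then $\tau_t-s\le(1+o(1))b\tau_t$. Thus $\tau_n\ge s\ge\tau_t/2$, and $\ln n\ge(2^{-1/(1-\omega)}-o(1))\ln t$. On the other hand, $K\tau_t\sim b^{1/(d-1)}\tau_t^{d/(d-1)}$, and $\tau_t^{d/(d-1)}=O(\ln t)$ because $\omega d\ge1$. For small $b$ we therefore have $n^{-1/2}\le\rho$ eventually, so $a=e^{O(K)}$.

Require also $C_0b\le(1-\kappa)/8$. Since $K^d\sim bK\tau_t$, the bound \eqref{master} is eventually at most $e^{-(1-\kappa)K\tau_t/4}$. The conditions on $b$ involve only $d,\omega,C_\alpha,\kappa$. \qed

\subsection{Piecewise Affine Operators (Proof of Theorem~\ref{thm pa})}\label{sec pa}
When $w_*$ lies on a cell boundary, the trajectory may keep changing cells. The next lemma shows that most windows see a single linear map.

\begin{lemma}\label{lem switch}
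Let $f:\R^d\to\R^d$ be continuous, and linear on each cell of a finite family of hyperplanes through $0$. For each $\varepsilon>0$ there is an $N_0$ with the following property. For every solution of $\dot x=f(x)$ on an interval $I$ with $|I|\le1$, there are at most $N_0$ disjoint subintervals, of total length at least $(1-\varepsilon)|I|$, on each of which $\dot x=Ax$ for the matrix $A$ of some cell.
\end{lemma}

Near $w_*$, we have $g(w)=f(w-w_*)$ for such an $f$. Each cell matrix satisfies $\norm{I+A}\le\kappa$, and hence $\norm{e^{AT}}\le e^{-(1-\kappa)T}$. Let $s=\tau_t-\eta_t$. By \eqref{clock}, $k(s)\ge(t+3)/e-3$. For large $t$, the trajectory $\Phi_u(w[s])$, $0\le u\le\eta_t$, stays in the region where $g(w)=f(w-w_*)$.

Apply Lemma~\ref{lem switch} with $\varepsilon=1/4$. Call a window \emph{good} if its interior lies in one of the subintervals. At most $J/4+2N_0$ windows are not good, so a strict majority are good once $J\ge J_0\doteq8N_0+1$. If $h$ is affine near $w_*$, all windows are good.

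On a good window, Lemma~\ref{lem rre} applies with $y_*=w_*$, $B=e^{AT}$ and $T=\eta_t/(J(d+1))$. Here $\Pi(B)=O(T^{-d})$ and $|(I-B)^{-1}|=O(T^{-1})$. By Lemma~\ref{lem shadow}, one value of $a$ serves all good windows. It is $O(1)$ almost surely for the first choice of $\rho$ and $O_P(1)$ for the second. Each good window, and hence the median, has error $O(a^2T^{-d-1}\rho)$. \qed

\subsection{Lower Bounds (Proof of Theorem~\ref{thm lower})}\label{sec lower}
We may assume $\kappa\le1/4$. Let all coordinates of $Y_1,Y_2,\dots\in\R^d$ and of the coefficients $\theta_m\in\R^d$ be independent, with density $p(x)=\frac{15}{16}(1-x^2)_+^2$. Set
\begin{equation}\label{prior}
H(w,y)=w+g(w)+y,\qquad g(w)=-\Lambda w+\varepsilon_0\sum_m3^{-|m|}\theta_m\psi_m(w),
\end{equation}
where $\Lambda$ is diagonal with distinct entries in $(1-\kappa/2,1)$. In the \emph{analytic family}, $m$ ranges over $\mathbb N^d$ and $\psi_m(w)=(\sin w)^m$, with the sine taken coordinatewise. In the \emph{affine family}, $|m|\le1$ and $\psi_m(w)=w^m$.

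Fix a small $\varepsilon_0>0$. Then $h$ is a Euclidean $\kappa$-contraction and $w_*=O(\varepsilon_0)$. The matrix $-\nabla g(w_*)=\Lambda+O(\varepsilon_0)$ has real eigenvalues $\lambda_1,\dots,\lambda_d\in[3/4,5/4]$ whose gaps are bounded below.

Poincar\'e's theorem \citep[Section 5]{iy} states that an analytic vector field is locally analytically conjugate to its linear part at a zero if $0$ is outside the convex hull of the eigenvalues and no relation $\lambda_i=\langle m,\lambda\rangle$ holds with $|m|\ge2$. Both conditions hold here. So there are real analytic coordinates $\phi=(\phi_1,\dots,\phi_d)$ near $w_*$ with
\[
\phi(w_*)=0,\qquad \nabla\phi_i\cdot g=-\lambda_i\phi_i .
\]
In the affine family we take $\phi$ affine.

\begin{lemma}\label{lem modes}
Almost surely, there are nonzero $Z_1,\dots,Z_d$ with $\phi_i(w_k)=Z_ie^{-\lambda_i\tau_k}+O(k^{-1/2})$.
\end{lemma}

We will perturb the first component of $g$. Let $\mathcal P_t$ be the space of scalar functions $f=\varepsilon_0\sum_{|m|\le t}3^{-|m|}v_m\psi_m$, with $m$ restricted to the indices of the family. Define
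\[
\norm f_t\doteq\max\Bigl\{\max_m2^{|m|}|v_m|,\ \max_{k<t}\frac{|f(w_k)|}{b_k}\Bigr\},\qquad
b_k\doteq\frac1{(t(k+2))^{1/4}}+\frac1{\sqrt{(k+2)\ln t}} .
\]
This norm is determined by the observed path, and $\sum_{k<t}b_k^2$ is bounded in $t$. Let $\mathcal G_t(R)$ be the event that some $F\in\mathcal P_t$ has $F(w_*)=1$ and $\norm F_t\le R$. On this event, $w_*$ cannot be located much more accurately than $1/R$.

\begin{lemma}\label{lem hide}
If $r_t,R_t>0$ are deterministic and $r_tR_t\to0$, then every estimator satisfies $\Pr(\mathcal G_t(R_t),\ |\tilde w_t-w_*|\le r_t)\to0$.
\end{lemma}

The next lemma constructs $F$. Put $\beta\doteq(1-\omega)/(8\eta_t)=\Theta(\ln^\omega t)$.

\begin{lemma}\label{lem build}
For each $\varepsilon>0$ there is a $C_1\ge1$ with the following property. Let $K=K_t$ be deterministic integers with $1\le K\le\beta/2$ for large $t$, and with $K=1$ in the affine family. Let $N=\binom{K+d}d-1$. Then $\liminf_t\Pr(\mathcal G_t(R_t))\ge1-\varepsilon$ for
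\[
R_t=2\sqrt t\,(2K/\beta)^N+C_1^N\,t^{K/(4\beta)+1/\ln\ln t}.
\]
\end{lemma}

It remains to choose $K$ so that $r_tR_t\to0$.

\tb{Affine family.} With $K=1$ we have $N=d$ and $R_t=O(\sqrt t\,\ln^{-\omega d}t)$. Since $\varepsilon$ is arbitrary, (ii) follows.

\tb{Analytic family, $\omega d\le1$.} Take $K=\lfloor b\beta\rfloor$ with $0<b\le1/(2e)$. Then $N\sim(b\beta)^d/d!$ and $\beta^d=O(\ln t)$. For small $b$, we thus have $(eC_1)^Nt^{b/4+1/\ln\ln t}\le\sqrt t$ eventually. Hence $R_t\le3\sqrt t\,e^{-N}$. We may take $r_t=t^{-1/2}e^{N/2}$, and $N=\Theta(\ln^{\omega d}t)$.

\tb{Analytic family, $\omega d>1$.} Take $K=\lceil(b\ln t/\ln\ln t)^{1/d}\rceil$ with $b=d!/(\omega-1/d)$. Then $\ln(\beta/(2K))\sim(\omega-1/d)\ln\ln t$, so $(2K/\beta)^N=t^{-1+o(1)}$. Moreover, $N=O(\ln t/\ln\ln t)$ and $K/\beta=o(1/\ln\ln t)$. Hence $R_t\le t^{O(1/\ln\ln t)}$, and $r_t=t^{-c/\ln\ln t}$ works for large $c$. \qed

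\section{Conclusion}
Log damping slows the iterates, but it does not always hide their limit. For piecewise affine operators, including those of $Q$-learning and TD, extrapolation restores the square-root rate up to a sharp logarithmic factor. For analytic operators, a polynomial rate can be restored exactly up to dimension $1/\omega$. The optimal exponent at the critical dimension and the optimal sub-polynomial rate above it remain open.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem shadow}}
We first recall why $w_k\to w_*$. \citet[Section 6]{qian} construct a norm $\norm\cdot_M$, a constant $\kappa'>0$ and deterministic times $t_j\uparrow\infty$ such that, with $T_j=C_\alpha/(j+3)$ and for large $j$,
\[
\E\bigl[\norm{w_{t_{j+1}}-w_*}_M^2\mid Y_1,\dots,Y_{t_j}\bigr]\le(1-\kappa'T_j)\norm{w_{t_j}-w_*}_M^2+CT_j^2 .
\]
They also show that $\norm{w_k-w_*}\le C(T_j+\norm{w_{t_j}-w_*})$ for $t_j\le k\le t_{j+1}$. Both estimates hold for every $C_\alpha>0$. The theorem of \citet{rs} then gives $w_k\to w_*$ almost surely.

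Define $U(w,y)=\sum_{j\ge0}\bigl(\int H(w,y')P^j(y,dy')-h(w)\bigr)$ and $V(w,y)=\int U(w,y')P(y,dy')$. By Assumptions~\ref{a1} and~\ref{a3}, both are Lipschitz in $w$ and bounded at $w_*$, uniformly in $y$. Since $U-V=H-h$, for $k\ge1$,
\begin{align*}
\xi_k={}&[U(w_k,Y_{k+1})-V(w_k,Y_k)]+[V(w_k,Y_k)-V(w_{k+1},Y_{k+1})]\\
&+[V(w_{k+1},Y_{k+1})-V(w_k,Y_{k+1})].
\end{align*}
Let $\Delta_k$ be the first bracket times the indicator of $\norm{w_k-w_*}\le1$. These are bounded martingale differences, and the indicator is eventually $1$. The second bracket telescopes and the third is $O(\alpha_k)$. Thus $\sum_{1\le j<k}(\xi_j-\Delta_j)=O(\ln k)$.

The maximal Azuma inequality at dyadic times and the Borel--Cantelli lemma give $\sum_{1\le j<k}\Delta_j=O(\sqrt{k\ln\ln k})$. Summation by parts, with $\alpha_{j-1}-\alpha_j=O(\eta_j/j^2)$, gives $\nu_k=O(\epsilon_k)$ and $\nu_k=\sum_{j\ge k}\alpha_j\Delta_j+O(\ln k/k)$. By Doob's inequality, $\sup_{k\ge n}\norm{\nu_k}=O_P(\eta_n/\sqrt n)$.

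The corrected iterates $\bar w_k\doteq w_k+\nu_k$ satisfy
\begin{equation}\label{bar}
\bar w_{k+1}=\bar w_k+\alpha_kg(w_k)=\bar w_k+\alpha_kg(\bar w_k)+O(\alpha_k\epsilon_k).
\end{equation}
Once $\alpha_k\le1$, the map $w\mapsto w+\alpha_kg(w)$ is $e^{-(1-\kappa)\alpha_k}$-Lipschitz. Since $e^{\tau_k}=k^{o(1)}$, the series $\sum_ke^{\tau_{k+1}}\alpha_k\epsilon_k$ converges. Hence $\bar w_k-w_*$ and $w_k-w_*$ are $O(e^{-(1-\kappa)\tau_k})$.

Finally, $x_k=\Phi_{\tau_k-\tau_n}(w_n)$ satisfies $x_{k+1}=x_k+\alpha_kg(x_k)+O(\alpha_k^2)$. Comparing with \eqref{bar} gives
\[
\sup_{k\ge n}\norm{w_k-x_k}\le2\sup_{k\ge n}\norm{\nu_k}+O\Bigl(\sum_{k\ge n}\alpha_k\epsilon_k\Bigr).
\]
The last term is $O(\eta_n\epsilon_n)=o(\eta_n/\sqrt n)$. Rounding ODE times to checkpoints adds $O(1/n)$. \qed

\subsection{Proof of Lemma~\ref{lem rre}}
Write $\Pi=\Pi(B)$, and let $c^\circ$ be the coefficient vector of $z\mapsto\det(zI-B)/\det(I-B)$. Then $\sum_ic_i^\circ=1$ and $\sum_i|c_i^\circ|\le\Pi$. By the Cayley--Hamilton theorem, $\sum_ic_i^\circ B^i=0$. So the objective in \eqref{rre} at $c^\circ$ is at most $(2a\rho\Pi)^2+(\rho\Pi)^2\le(3a\rho\Pi)^2$. Therefore
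\[
\Bigl|\sum_i\hat c_i(y_{i+1}-y_i)\Bigr|\le3a\rho\Pi,\qquad\sum_i|\hat c_i|\le3a\sqrt{N+1}\,\Pi .
\]
For $u=\sum_i\hat c_iB^iv$, it follows that $|(I-B)u|\le3a\rho\Pi+2a\rho\sum_i|\hat c_i|\le9a^2\sqrt{N+1}\,\Pi\rho$. The error of $\mathsf E_\rho$ is at most $|u|+a\rho\sum_i|\hat c_i|$, which gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem lift}}
The eigenvalues $\lambda_i$ of $-\nabla g(w_*)$ have real parts at least $1-\kappa$. The holomorphic extension of the ODE is therefore locally exponentially stable. So on a fixed complex polydisc around $0$, the maps $x\mapsto\Phi_s(w_*+x)-w_*$ are holomorphic and bounded by $Ce^{-cs}$ for all $s\ge0$.

Let $B_s\Psi(x)$ be the Taylor polynomial of degree $K$ of $\Psi(\Phi_s(w_*+x)-w_*)$. By Cauchy's estimates, after enlarging $C$, we have $|B_s|\le C^Ke^{-cs}$, and the remainder is at most $C^K|x|^{K+1}$ on a smaller polydisc. The flow fixes $w_*$, so composing Taylor expansions gives $B_{s+s'}=B_sB_{s'}$. In particular, $|(I-B_{1/K})^{-1}|\le\sum_{i\ge0}|B_{i/K}|\le e^{O(K)}$.

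The matrix $B_s$ is block triangular with respect to degree. Its diagonal blocks describe the action of $e^{s\nabla g(w_*)}$ on homogeneous polynomials. Its eigenvalues are thus $e^{-\langle m,\lambda\rangle s}$ for $1\le|m|\le K$. At most $(K+1)^{d-1}$ multi-indices have a given degree, and $1-e^{-x}\ge x/2$ on $[0,1]$. Hence
\[
\ln\Pi(B_{1/K})\le(K+1)^{d-1}\sum_{j=1}^K\ln\frac{4K}{(1-\kappa)j}\le C_0K^d .
\]
By the binomial theorem, $\Psi(w_*+x)-\Psi(w_*)=S\Psi(x)$ for an invertible matrix $S$ with $|S|,|S^{-1}|\le e^{O(K)}$. Take $B=SB_{1/K}S^{-1}$. \qed

\subsection{Proof of Lemma~\ref{lem switch}}
Let the distinct hyperplanes be the kernels of linear forms $\ell_i$. We use induction on $q$, proving the claim for solutions along which all but at most $q$ of the $\ell_ix$ keep a constant nonzero sign. If $q=0$, the solution stays in one cell.

For $q\ge1$, let $Q$ index the remaining forms. The fixed signs define an open convex cone that contains the solution. Any two cells in this cone are joined by a segment that crosses hyperplanes from $Q$ one at a time. By continuity of $f$, crossing $\ker\ell_i$ changes the matrix by $u\ell_i$ for some vector $u$. If $A$ is the matrix of one cell in the cone, it follows that $|f(x)-Ax|\le C\max_{i\in Q}|\ell_ix|$ throughout the cone. Here and below, $C$ depends only on $f$.

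Cut $I$ into $\lceil1/\delta\rceil$ equal pieces, and consider a piece $I'$ with left end $s_0$. Let $M=\max_{i\in Q}\sup_{I'}|\ell_ix|$, and let $i$ be a maximizing index. If $M=0$, then $\dot x=Ax$ on $I'$. Otherwise, variation of constants gives
\[
\sup_{I'}|\ell_ix-y|\le C\delta M,\qquad y(s)\doteq\ell_ie^{A(s-s_0)}x(s_0).
\]
The function $y$ solves the scalar ODE of order $d$ given by the characteristic polynomial of $A$. After rescaling $I'$ to $[0,1]$, the lower-order coefficients of this ODE are $O(\delta)$. By Gronwall's inequality and the equivalence of norms on polynomials, the Taylor polynomial $y_0$ of $y$ of degree $d-1$ satisfies $\sup|y-y_0|\le C\delta\sup|y_0|$. For small $\delta$, we conclude that $y_0\ne0$ and $\sup_{I'}|\ell_ix-y_0|\le C\delta\sup_{I'}|y_0|$.

The set where $|y_0|>C\delta\sup_{I'}|y_0|$ consists of at most $2d$ intervals. On each of them, $\ell_ix$ has a constant nonzero sign. By the Remez inequality, the rest of $I'$ has length at most $4(C\delta)^{1/d}|I'|$. Choose $\delta$ to make this at most $\varepsilon|I'|/2$, and apply the induction hypothesis with $\varepsilon/2$ on each interval. \qed

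\subsection{Proof of Lemma~\ref{lem modes}}
Fix the instance. By \eqref{bar}, $\phi_i(\bar w_{k+1})=e^{-\lambda_i\alpha_k}\phi_i(\bar w_k)+O(\alpha_k\epsilon_k)$. For large $k$ and $j\ge k$, we have $e^{\lambda_i(\tau_{j+1}-\tau_k)}\le2(j/k)^{1/4}$. Hence $e^{\lambda_i\tau_k}\phi_i(\bar w_k)$ has a limit $Z_i$, and $\phi_i(\bar w_k)=Z_ie^{-\lambda_i\tau_k}+O(\eta_k\epsilon_k)$. By Lemma~\ref{lem shadow},
\[
\phi_i(w_k)=Z_ie^{-\lambda_i\tau_k}-\nabla\phi_i(w_*)\cdot\nu_k+o(\eta_k/\sqrt k).
\]
This proves the expansion.

To see that $Z_i\ne0$, extend $\phi_i$ by zero outside its domain. The variable $X_k=\sqrt k\,\nabla\phi_i(w_*)\cdot\nu_k/\eta_k$ is independent of $w_k$, because $\nu_k=\sum_{j\ge k}\alpha_jY_{j+1}$. By Lindeberg's theorem, it converges in law to a nondegenerate normal. On $\{Z_i=0\}$, we have $X_k+\sqrt k\,\phi_i(w_k)/\eta_k\to0$. Therefore, for every $\delta>0$,
\[
\Pr(Z_i=0)\le\liminf_k\sup_x\Pr(|X_k-x|\le\delta)=O(\delta).
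\]
Letting $\delta\to0$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem hide}}
Fix an integer $L\ge1$. Let $\mathcal D_t$ be the event that some $f\in\mathcal P_t$ satisfies
\begin{equation}\label{dir}
\norm f_t\le1/(4L^2),\qquad f(\tilde w_t)\ge5r_t .
\end{equation}
This event is determined by $w_0,\dots,w_t$. Every $F\in\mathcal P_t$ is $C\norm F_t$-Lipschitz, with a deterministic $C$. So on $\mathcal G_t(R_t)\cap\{|\tilde w_t-w_*|\le r_t\}$, the function $f=10r_tF$ satisfies \eqref{dir} once $r_tR_t$ is small. On the same event $|g^{(1)}(\tilde w_t)|\le2r_t$, where the superscript denotes the first coordinate. It therefore suffices to bound $\Pr(\mathcal D_t,\ |g^{(1)}(\tilde w_t)|\le2r_t)$.

Let $\vartheta=(\theta_m^{(1)})_{|m|\le t}$. Condition on $w_0,\dots,w_t$ and on all the other coefficients. Then
\[
Y^{(1)}_{k+1}=(w_{k+1}-w_k)^{(1)}/\alpha_k-g^{(1)}(w_k)
\]
is an affine function of $\vartheta$. By Bayes' rule, the conditional density of $\vartheta$ is
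\[
\varpi(\vartheta)\propto\prod_mp(\vartheta_m)\prod_{k<t}p(Y_{k+1}^{(1)}).
\]
Define
\[
W=\sum_m\frac{4^{-|m|}}{(1-|\vartheta_m|)^2}+\sum_{k<t}\frac{b_k^2}{(1-|Y_{k+1}^{(1)}|)^2},\qquad
\mathcal V=\bigl\{\vartheta:\varpi(\vartheta)>0,\ W\le L^2,\ |g^{(1)}(\tilde w_t)|\le2r_t\bigr\}.
\]
Since $\int p(x)(1-|x|)^{-2}dx<\infty$, the unconditional mean of $W$ is bounded in $t$.

On $\mathcal D_t$, choose $f$ as in \eqref{dir}, with coefficient vector $v$. This vector is fixed under the conditioning. Replacing $\vartheta$ by $\vartheta\pm jv$ adds $\pm jf$ to $g^{(1)}$. For $\vartheta\in\mathcal V$ and $1\le j\le L$, it moves each argument $x$ of $p$ by an amount $\pm a_x$, where
\[
\sum_x\frac{a_x^2}{(1-|x|)^2}\le j^2\norm f_t^2\,W\le\frac1{16}.
\]
For $|a|<1-|x|$, we have
\[
\frac{p(x+a)p(x-a)}{p(x)^2}=\Bigl(1-\frac{a^2}{(1-x)^2}\Bigr)^2\Bigl(1-\frac{a^2}{(1+x)^2}\Bigr)^2\ge1-\frac{4a^2}{(1-|x|)^2}.
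\]
Multiplying gives $\varpi(\vartheta+jv)\varpi(\vartheta-jv)\ge\frac34\varpi(\vartheta)^2$. By the AM--GM inequality,
\[
\varpi(\vartheta+jv)+\varpi(\vartheta-jv)\ge\varpi(\vartheta).
\]
The sets $\mathcal V+jv$, $|j|\le L$, are disjoint because $f(\tilde w_t)>4r_t$. Integrating over $\mathcal V$ and summing over $j$ gives $L\int_{\mathcal V}\varpi\le1$. Hence
\[
\Pr\bigl(\mathcal D_t,\ |g^{(1)}(\tilde w_t)|\le2r_t\bigr)\le1/L+\E W/L^2 .
\]
Let $t\to\infty$ and then $L\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem build}}
\tb{Step 1: The exponents are separated.} Put $\mu_m=\langle m,\lambda\rangle\in[0,2K]$ for $|m|\le K$. We claim that some $\delta>0$, independent of $K$, satisfies
\begin{equation}\label{sep}
\Pr\bigl(|\mu_m-\mu_{m'}|\ge\delta K^{1-d}\text{ for all }m\ne m'\bigr)\ge1-\varepsilon .
\end{equation}
This is immediate if $K=1$ or $d=1$, so consider the analytic family with $d\ge2$. Fix all coefficients except the $d$ that multiply $\sin w^{(i)}$ in $g^{(i)}$. The derivative of $\nabla g(w_*)$ in the $i$th of them is $\frac{\varepsilon_0}3(E_{ii}+O(\varepsilon_0))$, where $E_{ii}$ is a matrix unit. The eigenprojections are $E_{jj}+O(\varepsilon_0)$. So the Jacobian of $\lambda$ in these coefficients is $-\frac{\varepsilon_0}3(I+O(\varepsilon_0))$, which is invertible. The law of $\lambda$ is therefore absolutely continuous.

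The set of $\lambda\in[3/4,5/4]^d$ that violate the separation has Lebesgue measure at most
\[
\sum_{l\in\mathbb Z^d,\ 0<\norm l_\infty\le K}\frac{2\delta K^{1-d}}{\norm l_\infty}\le C_d\,\delta .
\]
Absolute continuity now gives \eqref{sep}. We work on that event and on the event of Lemma~\ref{lem modes}.

\tb{Step 2: A polynomial that is small on the limiting trajectory.} With all indices of degree at most $K$, define
\[
c_m=\frac{\prod_{m'\ne0}(-\mu_{m'})}{\prod_{m'\ne m}(\mu_m-\mu_{m'})},\qquad
Q(z)=\sum_mc_me^{\mu_m\tau_t}\frac{z^m}{Z^m}.
\]
Then $Q(0)=c_0=1$. Let $z_k=(Z_ie^{-\lambda_i\tau_k})_{i\le d}$ and $u=\tau_t-\tau_k$. The value $Q(z_k)$ is $\prod_{m\ne0}(-\mu_m)$ times the divided difference of $\mu\mapsto e^{\mu u}$ at the $N+1$ nodes $\mu_m$. The mean value theorem for divided differences, the bound $(\beta u)^N/N!\le e^{\beta u}$, and \eqref{clock} give
\begin{equation}\label{small}
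|Q(z_k)|\le\frac{(2Ku)^N}{N!}e^{2Ku}\le\Bigl(\frac{2K}\beta\Bigr)^Ne^{2\beta u}\le\Bigl(\frac{2K}\beta\Bigr)^N\Bigl(\frac{t+3}{k+2}\Bigr)^{1/4}.
\end{equation}

If exactly $j$ nodes lie below $\mu_m$, the denominator of $c_m$ has modulus at least
\[
(\delta K^{1-d})^Nj!\,(N-j)!\ge\bigl(\delta K^{1-d}N/(2e)\bigr)^N .
\]
Hence $|c_m|\le C_1^N$ with $C_1=4e\,d!/\delta$. By \eqref{clock} with $k=0$,
\[
|c_m|e^{\mu_m\tau_t}\le M\doteq C_1^Nt^{K/(4\beta)}.
\]
Since $K\le\beta$ and the $Z_i$ are nonzero, $Q$ and $\nabla Q$ are at most $Me^{O(\beta)}$ on the unit polydisc. By Lemma~\ref{lem modes}, for $k$ beyond some $k_0$ independent of $t$,
\begin{equation}\label{near}
|Q(\phi(w_k))-Q(z_k)|\le Me^{O(\beta)}(k+2)^{-1/2}.
\end{equation}

\tb{Step 3: Passing to $\mathcal P_t$.} In the affine family, take $F=Q\circ\phi$. In the analytic family, regard $Q\circ\phi$ as a function of $\sin w$. It is holomorphic and at most $Me^{O(\beta)}$ on a fixed polydisc around $\sin w_*$. Let $F$ be its Taylor polynomial there of degree $K'=\lceil2/\eta_t\rceil=O(\beta)$.

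In both families, $F(w_*)=1$. By Cauchy's estimates and the binomial theorem, its coefficients satisfy $\max_m2^{|m|}|v_m|\le Me^{O(\beta)}$. This also gives $|F(w_k)|\le Me^{O(\beta)}$ for $k<k_0$.

For $k\ge k_0$, the Taylor remainder at $w_k$ is at most $Me^{O(\beta)}(C|w_k-w_*|)^{K'}$. After enlarging $k_0$, Lemma~\ref{lem shadow} gives $C|w_k-w_*|\le e^{-\tau_k/2}$. For $k\le t$ we have $\tau_k\ge\eta_t\ln\frac{k+3}3$. So the remainder is at most $Me^{O(\beta)}/(k+3)$.

Together with \eqref{small} and \eqref{near}, these bounds give
\[
\norm F_t\le2\sqrt t\,(2K/\beta)^N+Me^{O(\beta)}\sqrt{\ln t}.
\]
The constant in $O(\beta)$ depends on the instance and the path, but not on $t$. Almost surely, therefore, $e^{O(\beta)}\sqrt{\ln t}\le t^{1/\ln\ln t}$ for all large $t$. \qed

\subsection{Proof of Proposition~\ref{prop smooth}}\label{pf smooth}
Let $\psi$ be smooth and supported in $(-1,1)$, with $\psi(0)=1$. Choose $\lambda\in(1-\kappa/2,1)$ with $\alpha_k\lambda\ne1$ for all $k$. For signs $\sigma_n\in\{\pm1\}$ and a small $\varepsilon>0$, define
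\[
\chi(u)=u+\varepsilon\sum_{n\ge1}\sigma_nn^{-n}\psi(2^nu),\qquad h(w)=w-\lambda\chi^{-1}(w).
\]
The series converges uniformly with all its derivatives, and $\chi'=1+O(\varepsilon)$. So $h$ is a $C^\infty$ $\kappa$-contraction with fixed point $w_*=\varepsilon\sum_n\sigma_nn^{-n}$.

Start from $w_0=1$ and put $u_k=\chi^{-1}(w_k)$. Then $u_0=1$, and the mean value theorem gives $u_{k+1}=(1-\alpha_k\lambda(1+O(\varepsilon)))u_k$. For small $\varepsilon$, it follows that $|u_k|\ge ce^{-2\tau_k}$, with $c>0$ independent of the signs.

Let $n_t$ be the least $n\ge1$ with $2^{-n}\le ce^{-2\tau_t}$. Flipping $\sigma_{n_t}$ leaves $w_0,\dots,w_t$ unchanged and moves $w_*$ by $2\varepsilon n_t^{-n_t}$. With independent fair signs, the event $|\tilde w_t-w_*|\ge\varepsilon n_t^{-n_t}$ thus has probability at least $1/2$ for every $t$. So it occurs infinitely often for some sign sequence. Finally, $n_t=O(\ln^{1-\omega}t)$ implies $n_t^{-n_t}=t^{-o(1)}$. \qed

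\end{document}
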